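\documentclass[manuscript,screen,acmsmall,nonacm]{acmart}

\usepackage{mathtools}
\usepackage{stmaryrd}
\usepackage{booktabs}
\setcopyright{none}

\newcommand{\Av}{\mathcal{A}}
\newcommand{\Frag}{\mathcal{F}}
\newcommand{\Full}{\mathcal{U}}
\newcommand{\Time}{\mathsf{Time}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\TVal}{\mathsf{TVal}}
\newcommand{\av}{\mathsf{av}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\stampf}{\mathsf{stamp}}
\newcommand{\windowf}{\mathsf{window}}
\newcommand{\scanf}{\mathsf{scan}}
\newcommand{\joinf}{\mathsf{join}}
\newcommand{\resamplef}{\mathsf{resample}}
\newcommand{\asoff}{\mathsf{asof}}
\newcommand{\retrievef}{\mathsf{retrieve}}
\newcommand{\decidef}{\mathsf{decide}}
\newcommand{\letin}[3]{\mathsf{let}\ #1 = #2\ \mathsf{in}\ #3}
\newcommand{\defof}{\mathsf{def}}
\newcommand{\den}[1]{\llbracket #1\rrbracket}
\newcommand{\eff}{\varphi}
\newcommand{\rulename}[1]{\textsc{#1}}

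\theoremstyle{acmplain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{acmdefinition}
\newtheorem{definition}{Definition}

\begin{document}

\title[Look-Ahead-Freedom by Tracing Leaks to Reads]{Look-Ahead-Freedom
by Tracing Leaks to Reads: A Short Soundness Proof for an Amended
Pipeline Discipline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A pipeline is look-ahead-free when data that become available after an
epoch cannot change the decision taken at that epoch. Fonseca proposed a
type-and-effect system for this property on pipelines with
value-independent availability, monotone input series and causal
resampling. His soundness argument uses a two-run logical relation and a
separate theory of the series operators. We replace both by one
observation: effects never decrease along the flow of data, and any
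difference between two runs originates at a read. One amendment is
needed. Taken literally, the printed rules confuse a variable's stamp
with its effect and accept a leaking pipeline. We prove soundness for the
whole fragment with the two kept apart, and for the literal rules when no
re-stamp post-dates its argument. The two companion theorems also receive
short proofs. Over numerical time and with unit-cost arithmetic,
acceptance is decidable in linear time, however complex the availability
terms. For effectively given pipelines whose operations may include any
polynomial-time function, look-ahead-freedom is $\Pi^0_1$-complete, and
it is so already on the value-independent fragment.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A simulation of past decisions runs on a machine that already holds the
future. If a later price or a restated figure reaches the decision
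computed for time $t$, the simulation reports a performance that no live
system could have achieved. This is \emph{look-ahead bias}, the temporal
form of data leakage~\cite{kaufman2012}.

Fonseca~\cite{fonseca2026} formalises its absence as a non-interference
property of a small pipeline calculus. His main theorem is
\emph{soundness}: on the fragment $\Frag$ in which availability does not
depend on data values, a pipeline accepted by his type-and-effect system
is look-ahead-free. The argument sets up an epoch-indexed logical
relation and a Fundamental Lemma for it. The cases for windows, scans,
joins and resampling rest in turn on a monotonicity-preservation lemma
and a Causality Lemma. Two further theorems say that acceptance is
decidable in linear time, and that look-ahead-freedom is
$\Pi^0_1$-complete on the full language $\Full$.

The calculus permits a more direct argument. It has no higher-order
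functions and no mutable state, so a pipeline is a finite acyclic graph
whose sources \emph{read} the input and whose other nodes apply fixed
functions. If two runs differ at a decision, we can follow the difference
backwards until it reaches a read. Effects do not increase along the way,
so that read has effect at most $t$. Such a read sees only data on which
the runs agree, which is a contradiction.

The last step needs the effect of a read to bound the time at which it
actually reads. The printed rules do not guarantee this, because they use
one symbol, $\av(x)$, for both the stamp and the effect of a variable.
\emph{Under the literal reading the soundness theorem is false.} We
therefore resolve $\av(x)$, in the annotation of a read, to the stamp
term of $x$. The typing contexts of~\cite[\S4.2]{fonseca2026} are said to
record such terms, although no printed rule consults them. This is our
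only change to the rules.

\paragraph{Contributions.}
\begin{itemize}
\item We prove soundness of the amended discipline for every construct of
  $\Frag$, under the original acceptance conditions, which include
  monotone base series and causal resampling
  (Theorem~\ref{thm:soundness}). The whole proof is
  Section~\ref{sec:soundness}: a lemma on positions and stamps, and the
  argument above. For the literal rules we give a counterexample and
  conditions under which soundness survives
  (Proposition~\ref{prop:literal}).
\item We decide acceptance in one pass that stores two numbers per node
  (Theorem~\ref{thm:linear}). Over integer, rational or real time, with
  unit-cost arithmetic, this takes linear time. The bound on
  availability-term complexity required in~\cite[\S1,
  \S8.1]{fonseca2026} is not needed.
\item We prove $\Pi^0_1$-completeness for effectively given pipelines
  with polynomial-time operations available, by a reduction that stays
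  inside $\Frag$ (Theorem~\ref{thm:undecidable}). Value-dependent
  availability is therefore not what makes the property undecidable.
\end{itemize}

The proofs use no lemma of~\cite{fonseca2026}. The only external result
is the $\Sigma^0_1$-completeness of the halting problem.

\section{Background and Related Work}
\label{sec:background}

The calculus, the property and the three theorems in their original form
are due to Fonseca~\cite{fonseca2026}. Our methods come from two older
lines of work.

\subsection{Non-Interference and Dependence}

Non-interference was introduced by Goguen and
Meseguer~\cite{goguen1982}. Denning and Denning~\cite{denning1977}
certify a program by requiring that labels never decrease along a flow,
and Volpano, Smith and Irvine~\cite{volpano1996} prove this sound as a
type system. Following dependences backwards from an output is Weiser's
slicing~\cite{weiser1981}. That a slice free of secret inputs guarantees
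non-interference is the basis of information-flow control by dependence
graphs~\cite{hammer2009,wasserrab2009}, which Mantel and
Sudbrock~\cite{mantel2013} relate formally to type systems. Cheney, Ahmed
and Acar~\cite{cheney2011} apply dependence analysis to database queries,
suggest aggregating timestamps over the dependences, and show that
minimal dependence information is not computable. Our soundness proof is
the slicing argument, carried out directly for this calculus. Our
hardness proof is the folklore reduction of halting to the question
whether a total function is constant.

\subsection{Look-Ahead in Stream Languages}

The monitoring language Lola~\cite{dangelo2005} bounds how far a stream
looks ahead by adding offsets along paths in a dependency graph.
Baumeister et al.~\cite{baumeister2026} use a delay of this kind,
possibly infinite, for RTLola. The \emph{lead} of
Section~\ref{sec:linear} adapts the idea to availability terms, which
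also contain minima and absolute times.

\subsection{The Gap and Our Position}

We know of no proof of Fonseca's theorems other than the original
arguments. General slicing results do not by themselves give soundness,
since they say nothing about whether a symbolic effect bounds the time of
a read, and that is where the literal rules fail. We claim no new proof
principle. What we add is a short, complete proof for this calculus, the
amendment that it requires, and sharper forms of the two companion
theorems.

\section{The Pipeline Calculus}
\label{sec:calculus}

\subsection{Sorts and Terms}

Time is a totally ordered set $\mathbb{T}$ with order-preserving shifts
$\alpha\mapsto\alpha+\delta$ for $\delta\in\mathbb{Z}$. The sorts are
$\Time$, plain values $\Val$, and time-indexed values $\TVal$. A
time-indexed value carries a \emph{stamp} in $\mathbb{T}$, its advertised
time of availability. Availability terms $A\in\Av$ and pipeline terms $e$
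are
\[
\begin{array}{rcl}
A &::=& t \mid c \mid \av(x) \mid A+\delta
        \mid \max(A_1,\dots,A_n) \mid \min(A_1,\dots,A_n),\\[3pt]
e &::=& \langle d,A\rangle \mid \asoff(s,A) \mid \retrievef(s,A)\\
  &\mid& \val(e) \mid f(e_1,\dots,e_n) \mid \stampf(e,A)
         \mid \decidef_t(e)\\
  &\mid& \windowf_k(e) \mid \scanf(f,e_0,e) \mid \joinf(e_1,\dots,e_n)
         \mid \resamplef_\rho(e)\\
  &\mid& x \mid \letin{x}{e_1}{e_2},
\end{array}
\]
where $t$ is the decision epoch, $c\in\mathbb{T}$, and $n,k\ge1$. Each
operation $f$ is a total, pure function of values. The term $s$ names a
store; it is type-checked, but the read does not evaluate it. We call $A$
the \emph{annotation} of the construct that carries it. Every term of
$\Av$ is non-decreasing in each $\av(x)$.

Pipelines are closed and their bound variables are distinct. We write
$\defof(x)$ for the term $e_1$ to which $x$ is bound.

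\begin{definition}[Fragment and full language]
The grammar above generates the fragment $\Frag$. In the full language
$\Full$, an annotation may also be a term of sort $\Time$ computed from
data values by total operations.
\end{definition}

\subsection{Nodes, Reads, and Operands}

A \emph{node} is an occurrence of a subterm. Base data
$\langle d,A\rangle$ and the $\asoff$ and $\retrievef$ nodes are
\emph{reads}, and have no operands. The \emph{operand} of a variable $x$
is $\defof(x)$, and that of $\letin{x}{e_1}{e_2}$ is $e_2$. The operands
of any other node are its immediate pipeline subterms. We order nodes by
a left-to-right post-order traversal. Each node then comes after its
operands, and after $\defof(x)$ for every $x$ in scope.

The sorting rules are as follows. The construct $\val$ maps $\TVal$ to
$\Val$, operations act on $\Val$, and $\stampf$ maps $\Val$ to $\TVal$.
Reads and the four series operators take and return $\TVal$. Variables,
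bindings and decisions have the sort of their operand, and $\av(x)$
requires $x:\TVal$.

\section{Operational Semantics and Look-Ahead-Freedom}
\label{sec:semantics}

This section restates the evaluation rules of~\cite[\S5.2,
\S6]{fonseca2026} node by node. Fix an epoch $t$ and an \emph{input} $I$,
which supplies the values of the base data and the stamped entries of the
stores.

\subsection{Evaluation}

A node $u$ denotes a finite or infinite series of \emph{cells}
$u[0],u[1],\dots$, and a scalar is a series of one cell. Each cell has a
value and, at sort $\TVal$, a stamp. One position $n_u$ is \emph{current}
at epoch $t$, and the cells $u[p]$ with $p\le n_u$ are \emph{live}. We
write $\den{A}$ for the value of an annotation when each $\av(x)$ denotes
the stamp of the current cell of $\defof(x)$.

A base datum $\langle d,A\rangle$ takes its values from $I$. Its current
cell has stamp $\den{A}$, and its other cells, if any, are stamped by the
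publication schedule of the source. An $\asoff$ or $\retrievef$ node is a
scalar with stamp $\den{A}$. Its value is a fixed function of the store
entries stamped at most $\den{A}$, for instance the latest of them.

All other cells are computed as in Table~\ref{tab:semantics}. The cell of
$\stampf(e,A)$ has stamp $\den{A}$. Every other $\TVal$ cell in the table
has the largest stamp among the cells that it consumes.

\begin{table}[h]
\caption{Nodes other than reads. The second and third rows are scalars.}
\label{tab:semantics}
\centering\small
\begin{tabular}{lll}
\toprule
Node $u$ & Cells consumed by $u[p]$ & Value of $u[p]$\\
\midrule
$x$,\ \ $\letin{x}{e_1}{e_2}$ & cell $p$ of the operand & copied\\
$\val(e)$,\ $\stampf(e,A)$,\ $\decidef_t(e)$
  & current cell of $e$ & copied\\
$f(e_1,\dots,e_n)$ & current cells of the $e_i$ & $f$ of their values\\
$\windowf_k(e)$ & $e[q]$ for $\max(0,p-k+1)\le q\le p$ & their list\\
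$\scanf(f,e_0,e)$ & current cell of $e_0$; $e[q]$ for $q\le p$
  & their left fold by $f$\\
$\joinf(e_1,\dots,e_n)$ & $e_1[p],\dots,e_n[p]$ & their tuple\\
$\resamplef_\rho(e)$ & $e[q]$ for $q\in\rho^{\leftarrow}(p)$
  & their aggregate\\
\bottomrule
\end{tabular}
\end{table}

A resampling rule assigns to each output position $p$ a finite non-empty
set $\rho^{\leftarrow}(p)$ of source positions, and the source position
$\iota(p)$ at which $p$ is emitted. It is \emph{causal} if
$\max\rho^{\leftarrow}(p)\le\iota(p)$ for all $p$.

Current positions are used informally in~\cite{fonseca2026}, and we make
their conventions explicit. Current positions and schedules may depend on
$t$ but not on $I$. Outputs are emitted in order, so $\iota$ is
non-decreasing. Finally, a node does not run ahead of an operand $w$ that
it consumes by position: $\iota(n_u)\le n_w$ for resampling, and
$n_u\le n_w$ otherwise.

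\subsection{Look-Ahead-Freedom}

\begin{definition}[Agreement and look-ahead-freedom]
\label{def:laf}
Inputs \emph{agree up to $t$}, written $I\approx_t I'$, if every base
cell stamped at most $t$ in either run has the same value and stamp in
both, and the stores have the same entries stamped at most $t$. A
pipeline is \emph{look-ahead-free} if, for all $t$ and all
$I\approx_t I'$, each of its $\decidef_t$ nodes has the same value in the
two runs.
\end{definition}

\section{A Sound, Linear-Time Discipline for the Fragment}
\label{sec:typesystem}

We prove two theorems about the amended acceptance predicate
$\vdash_\Frag$ of Definition~\ref{def:acceptance}. Their proofs are
independent of each other.

\begin{theorem}[Soundness]
\label{thm:soundness}
If $\;\vdash_\Frag e$, then $e$ is look-ahead-free.
\end{theorem}

\begin{theorem}[Decidability]
\label{thm:linear}
Let $\mathbb{T}$ be $\mathbb{Z}$, $\mathbb{Q}$ or $\mathbb{R}$. Charge
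unit cost for an integer operation, a variable lookup, or the inspection
of a declaration in clauses (3)--(4) of Definition~\ref{def:acceptance}.
Then $\vdash_\Frag e$ is decidable in time linear in the size of $e$,
annotations included.
\end{theorem}

\subsection{Effects and Acceptance}
\label{sec:effects}

The typing rules are syntax-directed, so we present them as a recursion
along the node order. Each $\TVal$ node $u$ has a \emph{stamp term}
$\sigma_u$. For an annotation $A$, let $\widehat A$ be $A$ with every
$\av(x)$ replaced by $\sigma_{\defof(x)}$. Put $\sigma_u=\widehat A$ if
$u$ has annotation $A$, and otherwise $\sigma_u=\max_w\sigma_w$ over the
operands $w$ of $u$. These terms contain no $\av$, and we write
$\sigma_u(t)$ and $\widehat A(t)$ for their values at epoch $t$.

The \emph{effect} of a node is the availability term
\[
\eff_u=
\begin{cases}
\widehat A & \text{if $u$ is a read with annotation $A$},\\
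\av(x) & \text{if $u$ is the variable $x$},\\
\eff_{e_2}[\eff_{e_1}/\av(x)] & \text{if $u$ is $\letin{x}{e_1}{e_2}$},\\
t & \text{if $u$ is a decision},\\
\max_w \eff_w \text{ over the operands $w$} & \text{otherwise}.
\end{cases}
\]
In particular, re-stamping leaves the effect unchanged. These are the
rules of~\cite[\S4.2]{fonseca2026}, except that the first line is printed
there with $A$ in place of $\widehat A$. The rules for variables and
resampling are not displayed there; ours are the ones implied by its
\rulename{T-Let} and by its convention on congruence rules.

Write $\eff\sqsubseteq t$ if $\eff\le t$ at every epoch and for all
values of the symbols $\av(x)$.

\begin{definition}[Acceptance]
\label{def:acceptance}
$\vdash_\Frag e$ means that:
\begin{enumerate}
\item \textbf{(Fragment)} $e\in\Frag$;
\item \textbf{(Typing)} $e$ is well sorted, and $\eff_{e'}\sqsubseteq t$
  for every node $\decidef_t(e')$;
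\item \textbf{(Monotone leaves)} the stamps of each base series are
  non-decreasing in the position;
\item \textbf{(Causal alignment)} every resampling rule is causal, and
  joins align at a common position, as in Table~\ref{tab:semantics}.
\end{enumerate}
As in~\cite{fonseca2026}, the checker reads (3) and (4) off declarations
attached to the operators, and these are taken to be truthful.
\end{definition}

\subsection{Deciding Acceptance with Leads}
\label{sec:linear}

Acceptance compares effects only with $t$, and for that comparison one
number suffices. Define the \emph{lead}
$\ell(\eff)\in\mathbb{Z}\cup\{\infty\}$ by evaluating $\eff$ with $0$ in
place of $t$, and $\infty$ in place of every constant stamp $c$ and every
$\av(x)$.

\begin{lemma}[Leads]
\label{lem:lead}
For $\mathbb{T}$ as in Theorem~\ref{thm:linear}, $\eff\sqsubseteq t$ if
and only if $\ell(\eff)\le0$.
\end{lemma}
\begin{proof}
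We always have $\eff-t\le\ell(\eff)$. If each $\av(x)$ is held at $0$ and
$t\to-\infty$, then $\eff-t\to\ell(\eff)$. Both statements hold for $t$,
$c$ and $\av(x)$, and both are preserved by shifts, maxima and minima.
Hence $\ell(\eff)$ is the supremum of $\eff-t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
One traversal checks the grammar, the sorts and the declarations. It also
computes the numbers $\ell(\widehat A)$ and $\ell(\sigma_u)$ from their
defining recursion, using the stored number $\ell(\sigma_{\defof(x)})$ at
each $\av(x)$. Finally, it computes a number $L(u)$ for each node. This
is $\ell(\widehat A)$ at a read, $0$ at a decision, and $\infty$ at a
variable separated from its binder by a decision in the syntax tree. At
every other node it is the maximum of $L$ over the operands. Separation
is detected by comparing the numbers of enclosing decisions. The work is
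constant per symbol of $e$.

Suppose that the nearest decision properly enclosing $u$ is $D$. By
induction along the node order, $L(u)$ is the lead of $\eff_u$ after the
substitutions of all bindings between $u$ and $D$ have been made. Indeed,
a variable bound below $D$ receives the effect of its definition, a
variable bound above $D$ remains free, and the other cases repeat the
definition of $\eff_u$. For the body $e'$ of $D$ this gives
$L(e')=\ell(\eff_{e'})$. By Lemma~\ref{lem:lead}, it remains only to test
$L(e')\le0$ at each decision.
\end{proof}

\subsection{Soundness via the First Disturbed Node}
\label{sec:soundness}

Fix an accepted pipeline and an epoch $t$.

\begin{lemma}[Live cells]
\label{lem:live}
\textup{(a)} A live cell consumes only live cells.
\textup{(b)} For every annotation $A$, the time $\den{A}$ is independent
of the input and is at most $\widehat A(t)$.
\end{lemma}
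\begin{proof}
(a) Let the live cell $u[p]$ consume $w[q]$. By
Table~\ref{tab:semantics} and clause~(4), either $q=n_w$, or
$q\le p\le n_u\le n_w$, or $q\le\iota(p)\le\iota(n_u)\le n_w$.

(b) We show at the same time, by induction along the node order, that the
live stamps of $u$ are independent of the input and at most
$\sigma_u(t)$. Suppose that $u$ has an annotation $A$. Each $\av(x)$ in
$A$ denotes a live stamp of the earlier node $\defof(x)$, and $A$ is
non-decreasing in it; this gives (b) for $A$. The current stamp of $u$ is
$\den{A}$. Any earlier stamps belong to a base series, so they are fixed
by the schedule and, by clause~(3), no larger. If $u$ has no annotation,
then by (a) each of its live stamps is a maximum of live stamps of
operands.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soundness}]
Define $E(u)\in\mathbb{T}$, along the node order, as the value of
$\eff_u$ at epoch $t$ when each $\av(x)$ is given the value
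$E(\defof(x))$. Then
\begin{equation}
\label{eq:mono}
  E(w)\le E(u)\qquad\text{whenever $w$ is an operand of $u$.}
\end{equation}
For a variable, equality holds by definition. For a binding, equality
holds because the substitution replaces $\av(x)$ by a term of the same
value. For a decision, \eqref{eq:mono} follows from clause~(2). In the
remaining cases $E(u)$ is the maximum over the operands.

Let $I\approx_t I'$, and call a node \emph{disturbed} if one of its live
cells has different values in the two runs. Suppose that some disturbed
node $u$ has $E(u)\le t$, and take the first.

If $u$ is not a read, its live values are a fixed function of the live
values of its operands, by Lemma~\ref{lem:live}(a). So some operand is
disturbed. By~\eqref{eq:mono}, this contradicts the choice of $u$.

If $u$ is a read with annotation $A$, its live values are determined by
input data stamped at most $\den{A}$. For a store read this is the
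definition, and for a base series it is clause~(3). By
Lemma~\ref{lem:live}(b), the cut-off $\den{A}$ is the same in both runs,
and
\begin{equation}
\label{eq:read}
  \den{A}\le E(u),
\end{equation}
since $E(u)=\widehat A(t)$. As $E(u)\le t$, the inputs agree on all these
data, so $u$ is not disturbed. This is again a contradiction.

Every decision $u$ has $E(u)=t$, so no decision is disturbed.
\end{proof}

\subsection{The Literal Rules}
\label{sec:literal}

Call the discipline \emph{literal} if a read has effect $A$ instead of
$\widehat A$. Define $E$ from the literal effects as above. A node
$u=\stampf(e,A)$ \emph{post-dates} its argument if $\den{A}>E(u)$ at some
epoch.

\begin{proposition}
\label{prop:literal}
The literal discipline accepts a pipeline that is not look-ahead-free. It
is sound for pipelines in which no annotation of a read mentions a
variable, and for pipelines in which no re-stamp post-dates its argument.
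\end{proposition}
\begin{proof}
Let $\asoff$ return the latest visible entry, let $s$ be a base datum
naming the store, and consider
\[
  \decidef_t\bigl(\letin{x}{\stampf(\val(\langle d,t\rangle),\,t+1)}
  {\asoff(s,\av(x))}\bigr).
\]
The bound term has effect $t$ and the read has literal effect $\av(x)$.
The binding therefore has effect $\av(x)[t/\av(x)]=t$, and the pipeline
is accepted. At run time $x$ has stamp $t+1$, so the store is read as of
$t+1$. If the store has one entry with that stamp, changing its value
preserves agreement up to $t$ and changes the decision.

If no annotation of a read mentions a variable, the two disciplines
coincide. For the last claim, observe that the proof of
Theorem~\ref{thm:soundness} uses the effect of a read only
through~\eqref{eq:read}. When nothing is post-dated, the induction of
Lemma~\ref{lem:live}(b) also bounds the live stamps of each node $u$ by
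$E(u)$. At a read, monotonicity of $A$ gives $\den{A}\le E(u)$, which
is~\eqref{eq:read}. At a re-stamp the bound is the hypothesis, and at the
other nodes it follows from~\eqref{eq:mono}.
\end{proof}

The counterexample uses only scalar rules displayed
in~\cite{fonseca2026}, so it does not depend on our conventions for
variables or series. The amended discipline gives its read the effect
$t+1$ and rejects it.

\section{Undecidability Inside the Fragment}
\label{sec:undecidability}

A statement about computability needs an effective presentation of
pipelines. We assume the following.
\begin{description}
\item[\textnormal{(E1)}] Time is $\mathbb{Z}$, values are finite strings,
  and a store has finitely many entries up to any given stamp.
\item[\textnormal{(E2)}] Operations, store reads, resampling rules,
  schedules and positions are given by programs in a formalism of total
  computable functions into which polynomially clocked machines can be
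  compiled. Primitive recursive definitions are an example.
\end{description}

\begin{theorem}[Undecidability]
\label{thm:undecidable}
Under \textup{(E1)} and \textup{(E2)}, look-ahead-freedom is
$\Pi^0_1$-complete on $\Full$, and also on $\Frag$.
\end{theorem}
\begin{proof}
\emph{Hardness.} For a Turing machine $M$, let $h_M(w)$ be $1$ if $M$
halts on blank tape in fewer than $|w|$ steps, and $0$ otherwise. This is
a polynomial-time operation, and
\[
  e_M=\decidef_t\bigl(\stampf(h_M(\val(\langle d,t+1\rangle)),\,t)\bigr)
\]
is a term of $\Frag\subseteq\Full$ computable from $M$. Agreement up to
$t$ does not constrain the value of $d$, so $e_M$ is look-ahead-free
exactly when $h_M$ is constant. Since $h_M$ is $0$ on the empty string,
this happens exactly when $M$ does not halt.

\emph{Membership.} Let $t$ and $I\approx_t I'$ witness a leak in a term
of $\Full$. Computing the current cells of all nodes in both runs
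consults finitely many base cells and performs finitely many store reads.
In both inputs, set every other base value to the empty string, and
delete the store entries stamped after $t$ and after all these reads.
This preserves agreement and the decisions. So every leak has a finite
witness. For finite inputs, agreement and the decisions are computable,
and leakage is therefore recursively enumerable. The conventions on
positions in Section~\ref{sec:semantics} are universally quantified
decidable conditions, so requiring them also stays within $\Pi^0_1$.
\end{proof}

The reduction also works if, as in~\cite[\S7]{fonseca2026}, an operation
may simulate only one machine step. Scan the step function from the
constant initial configuration over a base series whose current position
is $\max(t,0)$, keeping halted configurations fixed. Let the decision
emit the value of $\langle d,t+1\rangle$ if the current configuration has
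halted, and the empty string otherwise. This term also lies in $\Frag$,
and it leaks exactly when $M$ halts.

The reduction printed in~\cite[\S7]{fonseca2026} instead makes the
\emph{stamp} of a future datum depend on halting, and then emits a
non-constant function of its value. The evaluation rules given there pass
that value on whatever the stamp is, so that term leaks for every $M$.
Theorem~\ref{thm:undecidable} shows that the stated conclusion for
$\Full$ nevertheless holds.

\section{Discussion}
\label{sec:discussion}

\paragraph{What the proof does without.}
Lemma~\ref{lem:live}(b) keeps the content of the value-independence and
determinacy lemmas of~\cite{fonseca2026}. The logical relation, its
extension to environments and the rule-by-rule Fundamental Lemma are
replaced by inequality~\eqref{eq:mono} and two cases. Re-stamping needs
no case of its own. The theory of the series operators shrinks to
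Lemma~\ref{lem:live}(a), because monotonicity is used only at the leaves.
We never need derived series to be monotone, or their stamps to equal
their effects. The checker needs neither normal forms nor a procedure for
comparing two arbitrary effects.

\paragraph{What the fragment provides.}
The introduction and conclusion of~\cite{fonseca2026} describe
look-ahead-freedom as decidable on $\Frag$. Under (E1) and (E2) it is
not; the decidable predicate is acceptance. The role of value-independent
availability is to make the cut-off of every read the same in both runs.

\paragraph{Limitations.}
Theorem~\ref{thm:soundness} concerns the amended discipline, with the
conventions on series stated in Section~\ref{sec:semantics}. By
Proposition~\ref{prop:literal}, the unrestricted literal statement cannot
be proved. As in the original, source stamps and declarations are
trusted. We make no claim about the relative-completeness proposition or
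the experiments of~\cite{fonseca2026}, and we have not examined which
reading its implementation follows.

\section{Conclusion}

Once stamps and effects are kept apart, the soundness of Fonseca's
discipline comes down to two inequalities: the effect of a read bounds
its cut-off, and the effect of a node bounds the effects of its operands.
Over numerical time and with unit-cost arithmetic, acceptance is checked
in one linear pass. For effectively given pipelines with polynomial-time
operations, the property that it approximates remains undecidable on the
same fragment.

\end{document}
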